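# The Approximability of MIN GEN*k*SAT to Within an Additive One, under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hochbaum and Pathria gave a 2-approximation for two families of *MIN GEN2SAT* problems, and asked for an extension to "genclauses" that are boolean functions of $k$ variables. This paper determines how far the extension can go. The algorithms are unconditional. The lower bounds, and hence all claims of optimality, assume the Unique Games Conjecture and P $\ne$ NP.

Consider any finite set of permitted genclauses for which the minimization problem is nontrivial and has a constant factor approximation. We show that its best approximation factor lies between $wd$ and $wd+1$. Here, possibly after negating all variables, $w$ is the largest size of a positive prime implicant, and $d$ is the largest number of times a genclause turns from true to false along an increasing chain of assignments. This locates the approximation threshold of every boolean minimum constraint satisfaction problem to within an additive one. Both ends of the interval occur for all $w$ and $d$. For genclauses on at most $k\ge2$ variables the largest finite threshold is exactly $k\lceil k/2\rceil$. For a single type of genclause and $k\ge4$ it is exactly $\lfloor k^2/4\rfloor$.

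## 1 Introduction

An instance of *MIN GENkSAT* is a list of *genclauses* with nonnegative rational weights. Each genclause is a nonconstant boolean function applied to at most $k$ variables, which are unnegated and may repeat. The goal is an assignment that minimizes the total weight of the true genclauses. We fix a finite set $\Gamma$ of permitted functions, and denote by $\rho(\Gamma)$ the infimum of the approximation factors attainable in polynomial time. If a true genclause is read as a violated constraint, these are exactly the boolean Min CSPs.

Hochbaum and Pathria [HP00] studied $k=2$. They obtained a factor of 2 whenever a half integral solution can be consistently rounded down, or consistently rounded up. They left the case of $k$ variables open.

Their two families extend as follows. A genclause is a *down* genclause if it is a disjunction of terms of the forms

$$\bar x_j\quad(\textit{unit}),\qquad x_i\bar x_j\quad(\textit{mixed}),\qquad \textstyle\bigwedge_{i\in S}x_i\quad(\textit{positive}).$$

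It is an *up* genclause if negating all its variables gives a down genclause. We call $\Gamma$ down, or up, if all its members are. We call $\Gamma$ *trivial* if its members are all false at the all-0 assignment, or all false at the all-1 assignment.

Two parameters of a down genclause $f$ govern its approximability.

- The *width* $w(f)$ is the largest size of a positive prime implicant of $f$, or 0 if there is none.
- The *decrease* $d(f)$ is the largest number of times $f$ turns from true to false as its variables are switched, one at a time, from 0 to 1. Markov [Mar58] introduced this parameter to count the negations needed in a circuit.

We write $w$ and $d$ for their maxima over $\Gamma$. For up $\Gamma$ they are computed after negating all variables. Table 1 gives the values for $k=2$.

Table 1. The down genclauses on at most 2 variables, up to exchanging $a$ and $b$.

| Genclause | Prime implicants | Width | Decrease |
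|---|---|---|---|
| $a$ | $a$ | 1 | 0 |
| $a\vee b$ | $a,\ b$ | 1 | 0 |
| $ab$ | $ab$ | 2 | 0 |
| $\bar a$ | $\bar a$ | 0 | 1 |
| nand | $\bar a,\ \bar b$ | 0 | 1 |
| $a>b$ | $a\bar b$ | 0 | 1 |
| $a\oplus b$ | $a\bar b,\ \bar ab$ | 0 | 1 |
| $a\to b$ | $\bar a,\ b$ | 1 | 1 |

Our lower bounds use the hypothesis

> (H) P $\neq$ NP and the Unique Games Conjecture [Kho02] holds.

A proof of the conjecture has been announced in [Ope26]; we keep it as an explicit assumption.

It is known which $\Gamma$ have finite $\rho(\Gamma)$. By the classification of Khanna, Sudan, Trevisan and Williamson [KSTW01], under (H) they are the trivial, down and up sets. The constraints complementary to the last two are called IHS-B.

Less was known about the value of $\rho(\Gamma)$. When each genclause is a single term on at most $B$ variables, [KSTW01] gives the factor $B+1$. For $B=2$, Guruswami and Zhou [GZ12] give the optimal factor 2. Other genclauses have been handled by splitting them into terms, which multiplies the factor by a number that may be exponential in $k$. Ene, Vondrák and Wu [EVW13] showed that the integrality gap of a linear program bounds $\rho(\Gamma)$ from below when $a\oplus b\in\Gamma$. Dalmau, Krokhin and Manokaran [DKM18] characterized when that gap is finite. We know of no earlier evaluation of the gap, or of $\rho(\Gamma)$, for general $\Gamma$.

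In Section 2 we give a $(wd+1)$-approximation for every nontrivial down or up $\Gamma$, and a condition under which its factor is $wd$. In Section 3 we prove that under (H) no factor below $wd$ is possible, so that

$$wd\ \le\ \rho(\Gamma)\ \le\ wd+1 .$$

We also give a condition under which the upper end is the truth. In Section 4 we derive exact thresholds under (H). In particular, the factor 2 of [HP00] is the first term of the sequence $k\lceil k/2\rceil=2,6,8,15,18,\dots$, and no term can be improved. The optimal factor for $k$ variables is therefore quadratic in $k$, whereas vertex cover in $k$-uniform hypergraphs has factor $k$.

## 2 Approximation Algorithm for *MIN GENkSAT*

Throughout this section $\Gamma$ is nontrivial and down. The up case follows by negating all variables.

### 2.1 Properties of down genclauses

We identify an assignment to the arguments of $f$ with the set of positions that receive 1, and speak of *true sets* and *false sets*. We write $S-s$ for $S\setminus\{s\}$. Two standard facts are used.

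(1) Every prime implicant of a down genclause is unit, mixed or positive. Indeed, the consensus of two such terms is again such a term, and iterated consensus generates all prime implicants [Qui55].

(2) The intersection of two false sets is false. Indeed, a term with at most one negated variable that holds on the intersection holds on one of the two sets.

A *blocker* of $f$ is a set all of whose supersets, including itself, are true. The minimal blockers are the variable sets of the positive prime implicants. An *alternating chain* of length $m$ is a sequence

$$B_1\subset A_1\subset B_2\subset A_2\subset\dots\subset B_m\subset A_m$$

in which each $B_j$ is true and each $A_j$ is false. Thus $d(f)$ is the largest length of an alternating chain. Note that $|A_m|\ge 2m-1$. We put $A_0=\emptyset$, which need not be false.

Since $\Gamma$ is nontrivial, some member is true on the full set, and some member is true on the empty set. These members are nonconstant, so $w\ge1$ and $d\ge1$.

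**Lemma 1** *If $B$ is not a blocker of $f$, there is a least false set $A\supseteq B$. For each $j\in A\setminus B$, either $\bar x_j$ is a prime implicant, or $x_i\bar x_j$ is a prime implicant for some $i\in B$.*

**PROOF.** The set $B$ has a false superset, and by (2) it has a least one. For $j\in A\setminus B$, every false superset of $B$ contains $j$. Hence $\bar x_j\bigwedge_{i\in B}x_i$ is an implicant. A prime implicant contained in it must include $\bar x_j$, because $B$ is not a blocker. Now apply (1). ∎

### 2.2 Formulation and rounding

We formulate the problem in the negated variables $u_i=1-x_i$. Each genclause $c$ of the instance has a weight $e_c$ and a single variable $z_c$, shared by all its prime implicants.

$$
\text{(P)}\qquad
\begin{array}{lll}
\text{Min} & \sum_c e_cz_c\\
\text{subject to} & u_j\le z_c & \text{for each prime implicant } \bar x_j \text{ of } c\\
& u_j\le u_i+z_c & \text{for each prime implicant } x_i\bar x_j\text{ of } c\\
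& \sum_{i\in S}u_i\ge 1-z_c & \text{for each minimal blocker } S\text{ of } c\\
& 0\le u_i\le1,\quad z_c\ge0 .
\end{array}
$$

In the constraints of $c$, $u_i$ refers to the variable in position $i$ of $c$. Every truth assignment is feasible with $z_c$ equal to the truth value of $c$, so (P) is a relaxation.

The algorithm solves (P), draws $\tau$ uniformly from $[0,1/w)$, and sets $x_i=1$ exactly when $u_i\le\tau$. Threshold rounding of this kind is standard for IHS-B constraints [KSTW01, DKM18]. What is new is its analysis by alternating chains. The averaging over progressions used below resembles the shifting technique of [HM85].

Fix a genclause $c$ with function $f$, and let $z=z_c$. For $\tau\ge0$ let $B(\tau)$ be the set of its positions with $u_i\le\tau$. The thresholds in $[0,1/w)$ that make $c$ true form two sets, each a finite union of intervals:

$$D=\{\tau: B(\tau)\text{ is true but not a blocker}\},\qquad E=\{\tau: B(\tau)\text{ is a blocker}\}.$$

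For $z>0$, a *progression* is a set $\{t,t+z,t+2z,\dots\}$ with $0\le t<z$. Integrating over $t$ shows that a set meeting every progression in at most $m$ points has length at most $mz$.

**Lemma 2** *If $z=0$, then $D$ and $E$ are empty. If $z>0$, every progression meets $D$ in at most $d(f)$ points, and $E\subseteq[(1-z)/w,\,1/w)$.*

**PROOF.** If $B(\tau)$ contains a minimal blocker $S$, then $1-z\le\sum_{i\in S}u_i\le w\tau$. This proves both statements about $E$.

For $\tau\in D$ let $A(\tau)$ be the least false superset of $B(\tau)$. By Lemma 1 and the first two groups of constraints, every $j\in A(\tau)$ has $u_j\le\tau+z$. That is,

$$B(\tau)\subsetneq A(\tau)\subseteq B(\tau+z). \tag{3}$$

This is impossible if $z=0$. If $z>0$ and $\tau_1<\dots<\tau_m$ are points of $D$ in one progression, then (3) shows that $B(\tau_1),A(\tau_1),\dots,B(\tau_m),A(\tau_m)$ is an alternating chain. Hence $m\le d(f)$. ∎

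It follows that $c$ is true with probability at most $w(dz+z/w)=(wd+1)z$.

### 2.3 Removing the additive one

The extra term is needed only if a longest chain and a widest blocker fit side by side in one genclause.

Suppose that $f\in\Gamma$ has an alternating chain of length $d$, and a minimal blocker $S$ of size $w$ disjoint from $A_d$. Recall that $w$ and $d$ are maxima over all of $\Gamma$. Consider false sets $C_{j,s}$ satisfying

$$C_{j,s}\cap(A_d\cup S)=A_j\cup(S-s). \tag{4}$$

We call $f$ *weakly extendable* if, for some such chain and blocker, $C_{d,s}$ exists for every $s\in S$. We call $f$ *strongly extendable* if, for some such chain and blocker, $C_{j,s}$ exists for every $1\le j\le d$ and $s\in S$. The two notions coincide if $d=1$. They also coincide if $w=1$, since then we may take $C_{j,s}=A_j$.

A weakly extendable genclause on $k$ variables satisfies

$$2d-1+w\le k. \tag{5}$$

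**Lemma 3** *If $f$ is not weakly extendable, then $c$ is true with probability at most $wdz$.*

**PROOF.** This is clear if $z=0$ or $z\ge1/w$, so let $0<z<1/w$. It suffices to show that no progression meets $D\cup E$ in more than $d$ points.

Suppose one does. By Lemma 2 it has at most one point in $E$, so it has $d$ points $\tau_1<\dots<\tau_d$ in $D$ and one point $\tau^*$ in $E$. Supersets of blockers are blockers, so $\tau^*\ge\tau_d+z$. The sets $B_j=B(\tau_j)$ and $A_j=A(\tau_j)$ form an alternating chain of length $d$, and $A_d\subseteq B(\tau^*)$ by (3).

Every minimal blocker $T\subseteq B(\tau^*)$ has three properties.

- *$|T|=w$.* Otherwise $\sum_{i\in T}u_i\le (w-1)/w<1-z$, contrary to (P).
- *$T$ avoids $B_d$.* Otherwise $\sum_{i\in T}u_i\le(w-1)\tau^*+\tau_d\le w\tau^*-z<1-z$.
- *$T$ avoids $A_d$.* Suppose $j\in T\cap(A_d\setminus B_d)$. By Lemma 1, either $T-j$ is a blocker, or $(T-j)\cup\{i\}$ is a blocker for some $i\in B_d$. A minimal blocker inside this set lies in $B(\tau^*)$, and it either has fewer than $w$ elements or meets $B_d$. This contradicts one of the first two properties.

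Fix a minimal blocker $S\subseteq B(\tau^*)$. It has size $w$ and avoids $A_d$. For $s\in S$, a minimal blocker inside $A_d\cup(S-s)$ would avoid $A_d$, and so would lie in $S-s$, which is impossible. Thus $A_d\cup(S-s)$ has a false superset. This superset omits $s$, so it serves as $C_{d,s}$. Hence $f$ is weakly extendable, a contradiction. ∎

**Theorem 1** *If $\Gamma$ is nontrivial and down, then MIN GENkSAT on $\Gamma$ has a deterministic polynomial time $(wd+1)$-approximation. If no member of $\Gamma$ is weakly extendable, the factor is $wd$.*

**PROOF.** Multiply the probability bounds by the weights $e_c$ and sum. This bounds the expected cost by the stated factor times the optimum of (P). To derandomize, try $\tau=0$ and each value $u_i<1/w$, and keep the best assignment. ∎

## 3 Inapproximability of *MIN GENkSAT*

### 3.1 Earlier hardness results

The *basic LP* of an instance gives each variable a value in $[0,1]$, and each genclause a probability distribution on sets of its positions. Each position must belong to the random set with probability equal to the value of its variable. The objective is the weighted sum of the probabilities that the genclauses are true.

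We use three results, each valid under (H).

(a) *Ene, Vondrák and Wu* [EVW13], in the form stated in [DKM18, Theorem 1]. Let $\Gamma$ contain $a\oplus b$, the cost function of the equality constraint. Then $\rho(\Gamma)$ is at least the integrality gap of the basic LP, which is the supremum over instances of the optimum divided by the LP value.

(b) *Khot and Regev* [KR08]. For $w\ge2$, minimum weight vertex cover in $w$-uniform hypergraphs has no polynomial time approximation within a constant less than $w$.

(c) *Khanna, Sudan, Trevisan and Williamson* [KSTW01], combined with known consequences of the Unique Games Conjecture (see [DK13] and [KKPW22, Section 1.2]). If $\Gamma$ is not trivial, not down and not up, then $\rho(\Gamma)=\infty$.

Result (a) has been combined with small gap instances before, for example for hypergraph cuts in [BV24]. Here we build such an instance from an arbitrary alternating chain.

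### 3.2 Two gap instances

**Lemma 4** *Let $\Gamma$ be nontrivial and down, and let $\Gamma^+=\Gamma\cup\{\bar a,\ a\oplus b\}$. There is an instance on $\Gamma^+$ with optimum at least 1 and basic LP value at most $1/(wd)$. If some member of $\Gamma$ is strongly extendable, there is such an instance with LP value at most $1/(wd+1)$.*

**PROOF.** Choose $f\in\Gamma$ with an alternating chain of length $d$, and $g\in\Gamma$ with a minimal blocker $S$ of size $w$. Give each position $i\in A_d$ a level:

$$\ell(i)=\begin{cases}j-1&\text{if } i\in B_j\setminus A_{j-1},\\ j&\text{if } i\in A_j\setminus B_j.\end{cases}$$

The *first instance* has distinct variables $v_0,\dots,v_d$, $y_i$ for the positions of $f$, and $y'_i$ for the positions of $g$. Its genclauses, all of weight 1, are

$$\bar v_0,\qquad f(y),\qquad y_i\oplus v_{\ell(i)}\ \ (i\in A_d),\qquad g(y'),\qquad y'_s\oplus v_d\ \ (s\in S).$$

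For the *second instance*, take $f$, its chain and $S$ from the definition of strong extendability. Omit $g$ and the variables $y'$, and use the genclauses $y_s\oplus v_d$ $(s\in S)$ in place of the last group.

*The optimum.* Suppose an assignment makes every genclause of either instance false. Then $v_0=1$. Also $v_d=0$, since otherwise all positions of the blocker $S$ receive 1. Let $j\ge1$ be the first index with $v_j=0$, and let $Y=\{i:y_i=1\}$. The positions of $B_j$ have level less than $j$, and those of $A_j\setminus B_j$ have level $j$. Therefore

$$Y\cap A_j=B_j.$$

But $Y$ and $A_j$ are false and $B_j$ is true, contrary to (2). So the optimum is at least 1.

*The LP value.* Let $N=wd$ in the first instance and $N=wd+1$ in the second. Give $v_j$ the value $1-j/N$. The genclause $\bar v_0$ then costs nothing. An exclusive-or of two variables of equal value also costs nothing, since they can be coupled to be equal. It remains to give distributions for $f$ and $g$ whose marginals agree with the linked variables $v_j$. Positions that are not linked to any $v_j$ may have any marginal. Put

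$$Z=\bigcup_{j=1}^d\,(B_j\setminus A_{j-1}).$$

In the first instance, give $f$ the uniform distribution on the list of $N$ sets

$$A_1,\ \dots,\ A_{d-1},\ \underbrace{A_d,\ \dots,\ A_d}_{N-d\text{ times}},\ Z .$$

A position $i\in A_j\setminus A_{j-1}$ is absent from $A_1,\dots,A_{j-1}$, and is absent from $Z$ exactly when $i\notin B_j$. It is thus absent from exactly $\ell(i)$ sets, so its marginal is $1-\ell(i)/N$, as required. Only $Z$ can be true, so $f$ costs at most $1/N$.

For each $s\in S$, the minimality of $S$ gives a false set of $g$ that contains $S-s$. This set omits $s$. The uniform distribution on these $w$ sets costs nothing, and gives each position of $S$ the marginal $1-1/w=1-d/N$.

In the second instance, let $s_1,\dots,s_{wd}$ list each element of $S$ exactly $d$ times. Give $f$ the uniform distribution on the $N$ sets

$$C_{\min(n,d),\,s_n}\quad(n=1,\dots,wd),\qquad Z\cup S .$$

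By (4), a position $i\in A_d$ is again absent from exactly $\ell(i)$ sets, and a position of $S$ is absent from exactly $d$ sets. The marginals are therefore as required. Only the last set can be true, so the cost is at most $1/N$. ∎

### 3.3 Characterizing approximability for every set of genclauses

It remains to remove the two auxiliary genclauses. Say that $\Gamma$ *expresses* a function $\varphi$ if $\varphi$ is the minimum, over auxiliary variables, of a nonnegatively weighted sum of genclauses from $\Gamma$. Each occurrence of $\varphi$ in an instance can then be replaced by this sum, with its own auxiliary variables. The optimum is unchanged, and a solution of the new instance restricts to a solution of the old one of no greater cost. So adding $\varphi$ to $\Gamma$ does not change $\rho$.

**Lemma 5** *Let $\Gamma$ be nontrivial and down. Then $\Gamma$ expresses $\bar a$. If some member has a mixed prime implicant, then $\Gamma$ expresses $a\oplus b$. If no member has one, then $d=1$ and $\Gamma$ expresses $a_1a_2\cdots a_w$.*

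**PROOF.** Some member is true on the empty set, and so has a prime implicant $\bar x_j$. It also has a false set, which must contain $j$. Placing $a$ in position $j$ and minimizing over the other positions gives $\bar a$.

Let $x_i\bar x_j$ be a prime implicant of $f$. Place $a$ and $b$ in positions $i$ and $j$, and minimize over the other positions to obtain $\varphi(a,b)$. Then $\varphi(1,0)=1$. Since neither $x_i$ nor $\bar x_j$ is an implicant, $\varphi(1,1)=\varphi(0,0)=0$. Hence

$$\varphi(a,b)+\varphi(b,a)=(1+\varphi(0,1))\,(a\oplus b).$$

Finally, suppose there is no mixed prime implicant. No unit prime implicant holds on a superset of a false set. A true superset of a false set is therefore a blocker, and has no false superset. Thus $d=1$.

Let $S$ be a minimal blocker of size $w$ of some member $g$. No $j\in S$ has $\bar x_j$ as an implicant, since $S-j$ would then be a blocker. By Lemma 1, the least false superset of any $T\subsetneq S$ meets $S$ exactly in $T$. So minimizing $g$ over the positions outside $S$ gives the conjunction of the positions of $S$. ∎

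**Theorem 2** *Assume (H), and let $\Gamma$ be a nontrivial finite set of genclauses. If $\Gamma$ is neither down nor up, then $\rho(\Gamma)=\infty$. Otherwise, negating all variables if necessary so that $\Gamma$ is down,*

$$wd\le\rho(\Gamma)\le wd+1 .$$

*Moreover:*

*(i) If no member is weakly extendable, then $\rho(\Gamma)=wd$.*

*(ii) If some member is strongly extendable and some member has a mixed prime implicant, then $\rho(\Gamma)=wd+1$.*

**PROOF.** The first statement is (c), and the upper bounds are Theorem 1.

If some member has a mixed prime implicant, then $\rho(\Gamma)=\rho(\Gamma^+)$ by Lemma 5. Both lower bounds follow from Lemma 4 and (a).

Otherwise $d=1$, and we must show $\rho(\Gamma)\ge w$. We may assume $w\ge2$. Take a $w$-uniform hypergraph of total vertex weight $W$, and let $x_v=0$ mean that $v$ is in the cover. Create a genclause $\bar x_v$ with the weight of $v$ for each vertex. For each edge, create the conjunction of its variables, with weight $W$. Both types are expressible by Lemma 5.

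A cover gives an assignment of the same cost. Conversely, an assignment that makes every conjunction false gives a cover of the same cost. Any other assignment costs at least $W$, the weight of the cover consisting of all vertices. The bound now follows from (b). ∎

In particular, Theorem 2 gives the exact threshold whenever there is a mixed prime implicant and $w=1$ or $d=1$.

The interval cannot be narrowed for any $w,d\ge1$. Let

$$F_m=p_1\bar q_1\vee\dots\vee p_m\bar q_m .$$

Switching on $p_1,q_1,p_2,q_2,\dots$ in turn gives an alternating chain of length $m$, the longest possible on $2m$ variables.

- In $\{\bar a,\ F_d,\ s_1\cdots s_w\}$, the only member with a blocker has decrease 0. By (i) the threshold is $wd$.
- In $\{\bar a,\ F_d\vee s_1\cdots s_w\}$, the second member has the single minimal blocker $S=\{s_1,\dots,s_w\}$. Its decrease is $d$, since each change from true to false switches on some $q_j$. The sets $C_{j,s}=A_j\cup(S-s)$ are false, so by (ii) the threshold is $wd+1$.

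## 4 Exact Approximation Factors

### 4.1 Pure genclauses

As in [HP00], a problem is *pure* if $\Gamma$ has a single member.

**Theorem 3** *Assume (H), and let $k\ge4$. The largest finite value of $\rho(\{f\})$ over genclauses $f$ on at most $k$ variables is $\lfloor k^2/4\rfloor$.*

**PROOF.** For the upper bound we may assume that $\{f\}$ is nontrivial and down. We first show that $w+d\le k$. Take an alternating chain of length $d$ and a minimal blocker $S$ of size $w$.

Each $B_j$ is true and is not a blocker, so it satisfies a prime implicant $\bar x_t$ or $x_i\bar x_t$. Since $A_j$ is false, $t\in A_j\setminus B_j$. In the mixed case $i\notin A_{j-1}$: this is clear for $j=1$, and for $j>1$ the implicant would otherwise hold on the false set $A_{j-1}$. So the variables of the implicant lie in $A_j\setminus A_{j-1}$. The set $S$ cannot contain all of them, since $S-t$ would then be a blocker. Thus $S$ misses a position in each of $d$ disjoint sets, and $w\le k-d$.

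If $f$ is not weakly extendable, then $\rho\le(k-d)d\le\lfloor k^2/4\rfloor$. If it is, then (5) gives

$$\rho\le(k-2d+1)d+1=(k-d)d-d(d-1)+1 .$$

For $d\ge2$ this is less than $(k-d)d$. For $d=1$ it equals $k\le\lfloor k^2/4\rfloor$.

For the lower bound, let $m=\lfloor k/2\rfloor$ and

$$f=\bar r\ \vee\ F_{m-1}\ \vee\ q_1\cdots q_{m-1}\,s_1\cdots s_{k-2m+1}.$$

This down genclause has $k$ variables and is true on both the empty and the full set. Switching on $r,p_1,q_1,\dots,p_{m-1},q_{m-1}$ gives an alternating chain of length $m$. The last term has $k-m$ variables. It is prime, since deleting any one of them and adding $r$ gives a false set. By Theorem 2, $\rho\ge m(k-m)=\lfloor k^2/4\rfloor$. ∎

### 4.2 Combinations of genclauses

The next theorem is the analogue for $k$ variables of [HP00, Theorem 5].

**Theorem 4** *Let $k\ge2$. MIN GENkSAT on all down genclauses, or on all up genclauses, has a $k\lceil k/2\rceil$-approximation. Under (H) no smaller factor is possible, and $k\lceil k/2\rceil$ is the largest finite value of $\rho(\Gamma)$ over all sets of genclauses on at most $k$ variables.*

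**PROOF.** Let $\Gamma$ consist of all down genclauses on at most $k$ variables. The conjunction of $k$ variables gives $w=k$. The bound $|A_d|\ge2d-1$ gives $d\le\lceil k/2\rceil$. Equality is attained by $F_{k/2}$ for even $k$, and by $\bar r\vee F_{(k-1)/2}$ for odd $k$.

Inequality (5) fails, so no member is weakly extendable, and Theorems 1 and 2 give the first two claims. By (c), every nontrivial set with finite $\rho$ is contained in $\Gamma$ or in its up counterpart. This gives the last claim. ∎

For $k=2$ we can say exactly which combinations need the factor 2.

**Theorem 5** *Assume (H), and let $\Gamma$ be a nontrivial set of genclauses from Table 1. If $\Gamma$ contains $ab$, or contains $a\to b$ together with $a>b$ or $a\oplus b$, then $\rho(\Gamma)=2$. If it contains neither $ab$ nor $a\to b$, the problem is polynomial. In all other cases $\rho(\Gamma)\le1.1037$.*

**PROOF.** Here $d=1$. If $ab\in\Gamma$, then $w=2$ and (5) fails, so $\rho=2$.

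Otherwise $w=1$. The only genclause in Table 1 with positive width and positive decrease is $a\to b$. If it is absent, Theorem 1 gives the factor 1. If it is present, it is strongly extendable, with the chain $\emptyset\subset\{a\}$ and $S=\{b\}$. Either of $a>b$ and $a\oplus b$ then supplies the mixed prime implicant needed in Theorem 2(ii). If neither is present, every member is a disjunction of literals, and the *MIN 2SAT* algorithm of Avidor and Zwick [AZ05] gives the factor 1.1037. ∎

The polynomial case is contained in [KSTW01], and the hardness with $ab$ is that of vertex cover. The combination of an implication with a cut is a second reason that the factor 2 cannot be improved.

### 4.3 Applications

In each application below the algorithm is unconditional, and its optimality assumes (H).

#### 4.3.1 The chain satisfiability problem

In $\ell$-*Chain SAT* [CEM17, KKPW22], with $\ell\ge2$, the constraints are $x=0$, $x=1$ and $x_1\le x_2\le\dots\le x_\ell$. The weight of the violated constraints is to be minimized. Here $w=1$.

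The false sets of the chain genclause are the suffixes of $1,\dots,\ell$, so it has no blocker. The empty set is false, so an alternating chain of length $m$ needs $2m$ positions. Switching on the positions $\ell-1,\ell,\ell-3,\ell-2,\dots$ shows that $d=\lfloor\ell/2\rfloor$. No member is weakly extendable, so the optimal approximation factor is exactly $\lfloor\ell/2\rfloor$.

#### 4.3.2 Minimum cost forest harvesting with group charges

The minimum cost harvesting problem of [HP00] charges for the decision made in each cell, and for each border between a harvested and an unharvested cell. It is polynomial. Add two kinds of charge, on arbitrarily specified groups:

- A group of at most $w$ cells is charged if all of it is harvested, as when large clearings are penalized.
- A group of at most $d$ borders is charged once if any of them separates a harvested from an unharvested cell, as with a shared setup cost.

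The genclauses are $a$, $\bar a$, conjunctions of at most $w$ variables, and disjunctions of at most $d$ exclusive-ors. The width is $w$ and the decrease is $d$, and no member has both a blocker and positive decrease. The optimal approximation factor is therefore exactly $wd$.

## 5 Additional Remarks

(1) Markov [Mar58] proved that the least number of negations in a circuit for $f$ over $\{\wedge,\vee,\neg\}$ is $\lceil\log_2(d(f)+1)\rceil$. Let $\Gamma$ be nontrivial and down, and let $r$ be the largest number of negations that one of its members needs. Under (H), Theorem 2 gives $w2^{r-1}\le\rho(\Gamma)\le w2^r$. Each necessary negation roughly doubles the approximation factor.

(2) The threshold need not be an endpoint of the interval. *MIN 2SAT* has $w=d=1$ and no mixed prime implicant. Its threshold is strictly between 1 and 2 unless P = NP [AZ05].

(3) When there is a mixed prime implicant, Theorem 2 leaves the exact value open only if some member is weakly extendable and none is strongly extendable. This requires $w,d\ge2$, and hence $k\ge5$ by (5). So for $k\le4$ every such threshold is determined exactly. It would be interesting to know whether a nonuniform choice of $\tau$ helps in the remaining case.

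## References

[AZ05] A. Avidor and U. Zwick. Approximating MIN 2-SAT and MIN 3-SAT. *Theory of Computing Systems*, 38:329–345, 2005.

[BV24] V. Bengali and N. Veldt. On the tractability and approximability of non-submodular cardinality-based $s$-$t$ cut problems in hypergraphs. arXiv:2409.16195, 2024.

[CEM17] R. Chitnis, L. Egri and D. Marx. List H-coloring a graph by removing few vertices. *Algorithmica*, 78, 2017.

[DK13] V. Dalmau and A. Krokhin. Robust satisfiability for CSPs: hardness and algorithmic results. *ACM Transactions on Computation Theory*, 5(4), 2013.

[DKM18] V. Dalmau, A. Krokhin and R. Manokaran. Towards a characterization of constant-factor approximable finite-valued CSPs. *Journal of Computer and System Sciences*, 97, 2018. arXiv:1610.01019.

[EVW13] A. Ene, J. Vondrák and Y. Wu. Local distribution and the symmetry gap: approximability of multiway partitioning problems. In *Proceedings of SODA*, 2013. Corrected full version, arXiv:1503.03905.

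[GZ12] V. Guruswami and Y. Zhou. Tight bounds on the approximability of almost-satisfiable Horn SAT and exact hitting set. *Theory of Computing*, 8, 2012.

[HM85] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136, 1985.

[HP00] D. S. Hochbaum and A. Pathria. Approximating a generalization of MAX 2SAT and MIN 2SAT. *Discrete Applied Mathematics*, 107, 2000.

[Kho02] S. Khot. On the power of unique 2-prover 1-round games. In *Proceedings of STOC*, 2002.

[KKPW22] E. J. Kim, S. Kratsch, M. Pilipczuk and M. Wahlström. Flow-augmentation III: complexity dichotomy for Boolean CSPs parameterized by the number of unsatisfied constraints. arXiv:2207.07422, 2022.

[KR08] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences*, 74(3):335–349, 2008.

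[KSTW01] S. Khanna, M. Sudan, L. Trevisan and D. P. Williamson. The approximability of constraint satisfaction problems. *SIAM Journal on Computing*, 30(6):1863–1920, 2001.

[Mar58] A. A. Markov. On the inversion complexity of a system of functions. *Journal of the ACM*, 5(4):331–334, 1958.

[Ope26] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[Qui55] W. V. Quine. A way to simplify truth functions. *American Mathematical Monthly*, 62:627–631, 1955.
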